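# A short proof for the biobjective Dijkstra algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sedeño-Noda and Colebrook (2019) showed that their biobjective Dijkstra algorithm solves the one-to-all Biobjective Shortest Path (BSP) problem in $O(N\log n+mN_{\max})$ time and $O(N+m+n)$ space. Here the network has $n$ nodes, all reachable from the origin, and $m$ arcs with non-negative costs. The total number of non-dominated points is $N$, and the largest number at one node is $N_{\max}$. We give a short, self-contained proof of this theorem, making explicit one reset of a variable that the original pseudo-code omits. The core is a single induction on the number of arcs of an arbitrary path. The efficiency of the extracted labels, the completeness of the output, the order of the label lists and the constant-time dominance test all follow from it. Ties and cycles of zero cost need no separate treatment.

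*Keywords:* Network optimization; Biobjective shortest paths; Label-setting methods; Dijkstra's algorithm

## 1. Introduction

When each arc of a directed network carries two costs, there is usually no path that is shortest for both. The one-to-all *biobjective shortest path* (BSP) problem therefore asks, at every node, for the non-dominated cost vectors of the paths arriving from a given origin, and for one path attaining each vector. The output can be exponentially large, so running times are expressed in terms of its size.

Hansen (1980) and Martins (1984) extended the label-setting method of Dijkstra (1959) to several objectives. Sedeño-Noda and Colebrook (2019), hereafter SC, introduced the *BDijkstra* algorithm, whose priority queue holds at most one label per node. Their main result (Theorem 3, with Theorems 1 and 2 supporting correctness) is that, for non-negative costs and with all nodes reachable, BDijkstra solves the problem in $O(N\log n+mN_{\max})$ time and $O(N+m+n)$ space. Maristany de las Casas, Sedeño-Noda, and Borndörfer (2021) extended the algorithm to any number of objectives. Maristany de las Casas, Kraus, Sedeño-Noda, and Borndörfer (2021) gave a target-directed version with a detailed proof of correctness.

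With two objectives, dominance can be tested in constant time, an observation that SC attribute to Captivo, Clímaco, Figueira, Martins, and Santos (2003). Pulido, Mandow, and Pérez-de-la-Cruz (2015) call the omission of the first objective from the test *dimensionality reduction*. The BOA\* algorithm of Hernández Ulloa et al. (2020) performs the test with one threshold per node, as we do below. Its queue may, however, hold many labels of the same node, including dominated ones.

This work gives a simpler proof of the theorem of SC. The algorithm and the bound are theirs. The usual approach is to establish the order in which labels appear, justify the fast test from that order, and then prove efficiency and completeness by separate arguments. We instead apply the threshold test to *every* path of the network, whether or not it is efficient and whether or not the algorithm ever generates it. A path that passes the test costs at least as much as some pending candidate. A path that fails costs at least as much as some permanent label at its end node. These two statements prove each other along the path, and the rest follows directly.

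Section 2 fixes the notation. Section 3 states the selection rule and proves that it solves the problem. Section 4 shows that BDijkstra carries out this rule within the stated bounds. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2. The biobjective shortest path problem

Let $G=(V,A)$ be a directed network with $n\ge 2$ nodes, $m$ arcs and origin $s$. Arc $(i,j)$ has a real cost vector $c_{ij}=(c^1_{ij},c^2_{ij})$. The sets of predecessors and successors of node $i$ are $\Gamma_i^-$ and $\Gamma_i^+$.

A *path* always starts at $s$ and may repeat nodes. It is *simple* if it does not. Its cost $c(p)=(c^1(p),c^2(p))$ is the sum of its arc costs. The *trivial path* has no arcs and ends at $s$. If $q$ ends at $j$, then $q+(j,i)$ denotes its extension by the arc $(j,i)$.

**Assumption 1.** Every node is reachable from $s$, and all arc costs are non-negative.

This is the setting of the theorem of SC. As they point out, negative costs can be removed in $O(nm)$ additional time if neither objective has a negative cycle. Let $\pi_i$ be the pair of single-objective distances from $s$ to $i$. Replacing $c_{ij}$ by $c_{ij}+\pi_i-\pi_j\ge 0$ shifts the costs of all paths to a given node by the same vector.

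We write $y\le z$ for the componentwise order and $y\preceq_L z$ for the lexicographic order, whose strict form is $\prec_L$. Note that $y\le z$ implies $y\preceq_L z$.

**Definition 1.** A path $p$ *dominates* a path $q$ with the same end node if $c(p)\le c(q)$ and $c(p)\ne c(q)$. A path is *efficient* if no path dominates it. Its cost is then a *non-dominated point* of its end node.

Let $N_i$ be the number of non-dominated points of node $i$, and put $N=\sum_i N_i$ and $N_{\max}=\max_i N_i$. Deleting a cycle from a path increases neither cost, and there are finitely many simple paths. Hence $1\le N_i<\infty$.

Additions and comparisons of costs take unit time. The only external result that we use concerns a data structure, and SC use it as well.

**Proposition 1** (Fredman & Tarjan, 1987). *Consider an initially empty Fibonacci heap that never holds more than $n$ items, with totally ordered keys comparable in constant time. Any sequence of $\alpha$ Insert or Decrease-key operations and $\beta$ Delete-min operations takes $O(\alpha+\beta\log n)$ time and $O(n)$ space.*

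## 3. The selection rule and its correctness

### 3.1. Open paths and candidates

Each node $i$ has a list $L[i]$ of paths ending at $i$, called its *permanent labels*, and a threshold $b_i$. Initially $L[i]$ is empty and $b_i=+\infty$.

**Definition 2.** A path $p$ ending at $i$ is *open* if $c^2(p)<b_i$, and *closed* otherwise. The *candidates* are the trivial path and the paths $l+(j,i)$ with $(j,i)\in A$ and $l\in L[j]$.

The following step is repeated as long as there is an open candidate.

**Selection rule.** Select an open candidate $l$ of lexicographically smallest cost, breaking ties arbitrarily. If $i$ is its end node, append $l$ to $L[i]$ and set $b_i=c^2(l)$.

Every path is open at the start. Thresholds only decrease, so a closed path stays closed.

### 3.2. Correctness

**Lemma 1.** *After any number of steps, the following hold for every path $p$, where $i$ is its end node.*

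*(a) If $p$ is open, then $c(x)\le c(p)$ for some open candidate $x$, which may end at any node.*

*(b) If $p$ is closed, then $c(l)\le c(p)$ for some $l\in L[i]$.*

**Proof.** We use induction on the number of arcs of $p$, proving each statement for all moments of the run at once.

(a) If $p$ is trivial, take $x=p$. Otherwise write $p=q+(j,i)$. If $q$ is open, then (a) for $q$ gives an open candidate $x$ with $c(x)\le c(q)\le c(p)$. If $q$ is closed, then (b) for $q$ gives $l\in L[j]$ with $c(l)\le c(q)$. The candidate $x=l+(j,i)$ satisfies $c(x)\le c(p)$, and it is open because $c^2(x)\le c^2(p)<b_i$.

(b) Let $l\in L[i]$ be the label whose selection closed $p$, so that $c^2(l)\le c^2(p)$. Just before that step $p$ was open, and (a), already proved for $p$, gives a candidate $x$ that was open at that moment and satisfies $c(x)\le c(p)$. Since the rule selected $l$, we have $c^1(l)\le c^1(x)\le c^1(p)$. □

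**Corollary 1.**

*(i) If a step selects $l$, then $c(l)\preceq_L c(p)$ for every path $p$ that is open just before that step.*

*(ii) If $l$ is the last label of $L[i]$ and $p$ is an open path ending at $i$, then $c^1(l)<c^1(p)$. In particular, first costs strictly increase along each list.*

**Proof.** For (i), Lemma 1(a) gives an open candidate $x$ with $c(l)\preceq_L c(x)\le c(p)$. In (ii), $p$ was also open before $l$ was selected, so $c(l)\preceq_L c(p)$. The first costs cannot be equal, because $c^2(p)<b_i=c^2(l)$. □

**Theorem 1.** *Under Assumption 1, the selection rule stops after exactly $N$ steps. Each list $L[i]$ then consists of one simple efficient path for each non-dominated point of node $i$.*

**Proof.** A path dominating a selected label would have been open just before the selection and lexicographically smaller, contrary to Corollary 1(i). So all permanent labels are efficient.

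A label is open when it is selected. Therefore
$$c(l')\not\le c(l)\quad\text{whenever } l' \text{ precedes } l \text{ in the same list.}\tag{1}$$
In particular, the costs in a list are distinct, and the rule stops after at most $N$ steps.

At that point there is no open candidate, so every path is closed by Lemma 1(a). For an efficient path $p$ ending at $i$, Lemma 1(b) gives $l\in L[i]$ with $c(l)\le c(p)$, and hence $c(l)=c(p)$. Thus every non-dominated point has been found.

Finally, by the definition of a candidate, every proper prefix of a permanent label became permanent before that label. If a label visited a node twice, its two prefixes ending at those visits would violate (1). □

**Remark 1.** For $d>2$ non-negative objectives, call a path $p$ ending at $i$ closed if some $l\in L[i]$ has $c^v(l)\le c^v(p)$ for all $v=2,\dots,d$. It remains true that a path with the same end node as an open path, and no larger cost in any objective, is open. The proofs of Lemma 1, Corollary 1(i) and Theorem 1 therefore carry over. This covers the observation of SC that their Theorem 1 holds for more objectives. The running time below is for two objectives only.

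## 4. Implementing the rule: the BDijkstra algorithm

### 4.1. Scheme of the algorithm

A label is stored in constant space: its end node, its cost, and a reference to the permanent label that it extends. Following the references recovers a permanent path in $O(n)$ time, since the path is simple. The lists are arrays enlarged by doubling.

A Fibonacci heap $H$, ordered lexicographically by cost, holds at most one label per node, and each node keeps a reference to its label in $H$. Each arc $(j,i)$ has an index $r_{ji}$ into $L[j]$, which moves past the labels whose extensions to $i$ are closed.

```
Procedure Offer(p)                            // p ends at node k
  If p is open then
     If H has no label of node k then Insert p in H;
     Else if c(p) is lexicographically smaller than the cost
          of that label then replace it by p (Decrease-key);

BDijkstra Algorithm
(1) L[i] = empty, b_i = +∞ for all nodes; r_ji = 1 for all arcs;
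    H = {trivial path};
(2) While H is not empty do
(3)    l = Delete-min(H);  i = end node of l;
(4)    Append l to L[i];  b_i = c²(l);
(5)    For each predecessor j of i do         // new candidate for i
(6)       While r_ji ≤ |L[j]| and L[j][r_ji] + (j,i) is closed do
             r_ji = r_ji + 1;
(7)       If r_ji ≤ |L[j]| then Offer(L[j][r_ji] + (j,i));
(8)    For each successor k of i do Offer(l + (i,k));   // relaxation
```

Lines (5)–(7) are the function *NewCandidateLabel+* of SC, line (8) is their *RelaxationProcess*, and $r_{ji}$ is their *LastLabelArc*$[i][j]$. Section 4.3 accounts for the differences in presentation.

### 4.2. Correctness and theoretical complexity

**Invariant 1.** For each node at which an open candidate ends, $H$ holds a lexicographically smallest such candidate. It holds nothing else.

**Lemma 2.** *Invariant 1 holds whenever line (2) is reached. Hence BDijkstra performs the selection rule until no open candidate remains.*

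**Proof.** Initially the trivial path is the only candidate. Suppose that the invariant held at the start of every iteration up to the current one. Then every execution of lines (3)–(4) so far was a step of the rule, so Corollary 1 applies. *Offer* is called only on candidates, ignores closed ones, and keeps the smaller of two labels at a node.

At a node $k\ne i$ the threshold is unchanged. The only possible new candidate is $l+(i,k)$, which line (8) offers.

Node $i$ has no label in $H$ after line (3). The trivial path is closed from the first step on, so every open candidate at $i$ extends a label of some $L[j]$ along an arc $(j,i)$. The index $r_{ji}$ has passed only labels whose extensions were closed, and these remain closed. Thus line (7) offers the first open extension along $(j,i)$, if there is one. By Corollary 1(ii), it is the lexicographically smallest open extension along that arc. The heap retains the smallest of these offers. □

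We can now state the theorem of SC. The count of the index movements is the one that they use.

**Theorem 2.** *Under Assumption 1, BDijkstra computes all non-dominated points of all nodes, with one simple efficient path for each, in $O(N\log n+mN_{\max})$ time and $O(N+m+n)$ space.*

**Proof.** By Lemma 2 and Theorem 1, the output is correct and exactly $N_i$ iterations extract a label of node $i$. Apart from the increments in line (6), such an iteration takes $O(\log n+|\Gamma_i^-|+|\Gamma_i^+|)$ amortized time, by Proposition 1. The index $r_{ji}$ is incremented at most $N_j$ times in the whole run. The total time is therefore
$$O\Big(N\log n+\sum_{(j,i)\in A}(N_i+N_j)\Big)=O(N\log n+mN_{\max}).$$
This absorbs the $O(n+m)$ initialization, since every $N_i\ge1$. Besides the network, the algorithm stores $N$ permanent labels, at most $n$ labels in $H$, and a constant amount of data per node and per arc. □

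### 4.3. Agreement with the original pseudo-code

The pseudo-code of SC differs from the scheme above in three details.

First, SC compute the minimum of the offers of line (7) in a local variable and then insert it. This leaves the same label in $H$ and uses no more heap operations, so the proofs above apply unchanged.

Second, if $l$ is the last label of $L[i]$, they admit a path $p$ ending at $i$ when both $c^1(p)>c^1(l)$ and $c^2(p)<c^2(l)$. The second inequality says that $p$ is open, and it implies the first by Corollary 1(ii). Adding the first inequality therefore changes the outcome of no test in the run.

Third, they keep a copy $(d_i^1,d_i^2)$ of the key of node $i$ in $H$. This copy must be reset to $(+\infty,+\infty)$ when a label of $i$ is extracted and no replacement is found. The reset is evidently intended, but it is not printed, and it is needed. For example, take $c_{su}=(1,3)$, $c_{sv}=(2,1)$ and $c_{vu}=(1,1)$. The outdated key $(1,3)$ would make the relaxation of $(v,u)$ reject the non-dominated point $(3,2)$.

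With this reset, and with each arc index starting at the first position of its list, Theorem 2 holds for the algorithm as SC present it.

## 5. Comparison with earlier proofs

The distinction between an open and a closed prefix in Lemma 1(a) adapts the textbook argument for Dijkstra's algorithm, which looks at the place where a path leaves the settled nodes (Cormen, Leiserson, Rivest, & Stein, 2009). The saving comes from pairing it with part (b) and stating both for arbitrary paths.

SC prove efficiency (their Theorem 1) by contradiction. They locate an unscanned prefix of a dominating efficient path and distinguish whether or not its label is in the heap. A second argument by contradiction (their Theorem 2) derives the fast dominance test from the order of the labels. For overall correctness they indicate a further induction based on the principle of optimality, which they do not write out. Here efficiency and completeness are each a direct application of Lemma 1. The dominance test is Lemma 1(b) together with its obvious converse: a path is closed exactly when a permanent label at its end node dominates it or has the same cost.

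Maristany de las Casas, Kraus, et al. (2021, Section 2.4) prove correctness in a wider setting, with any number of objectives and pruning towards a target. Their Lemmas 10–12 establish the extraction order through a mutual dependence between the queue and lists kept on the arcs. Their Lemma 13 proves efficiency, and their Theorem 14 proves completeness by another argument along an efficient path. For the one-to-all biobjective problem, our Lemma 1 needs no preliminary result on order and does not mention the queue. The order of the lists comes out as Corollary 1(ii) and is used only for the implementation.

Proofs based on the principle of optimality, which Szcześniak, Woźna-Szcześniak, and Olszewski (2022) develop for partially ordered labels, must also deal with equivalent paths. The algorithm may have stored a different path with the same cost as the prefix under consideration. This issue does not arise in Lemma 1, which never requires a prefix of $p$ to be efficient or stored.

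## 6. Conclusions

For non-negative costs, the correctness of the selection rule behind the one-to-all biobjective Dijkstra algorithm reduces to one induction along a path. One heap invariant and a count per arc then give the time and space bounds of Sedeño-Noda and Colebrook. We have not considered their pruning strategies or their bidirectional scheme for the one-to-one problem, which are not part of that theorem.
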